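# Front-door Adjustment in Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

Front-door (FD) adjustment identifies a confounded causal effect from a set of mediators, and such sets can now be found, listed and minimized efficiently. These methods presuppose that the whole set is recorded on the same units. We ask what can be learned when each unit is measured on the treatment, the outcome and only $k$ candidate mediators, while every FD set is larger than $k$. We answer this for every causal diagram with one treatment, one outcome and an FD set. Pooling such studies never identifies the effect, but it can approximate the effect with an error that does not grow with the number of mediators. If the treatment has total influence $\lambda$ on its children, the worst-case ambiguity lies between $(\lambda/r)^r$ and $(e\lambda/r)^r$ for $\lambda\le r$, where the integer $r$ is determined by $k$ and by minimum cuts in the diagram. Under an overlap condition alone, the budget needed for accuracy $\varepsilon$ equals a polynomial-time computable *width* of the diagram, up to a factor $O(\log(1/\varepsilon))$. The width can be 1 while all FD sets are arbitrarily large.

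## 1 Introduction

Many scientific questions concern the effect of an action that cannot be randomized. The effect must then be derived from observational data together with assumptions, usually encoded in a causal diagram. When the treatment $X$ and the outcome $Y$ have a hidden common cause, a classic strategy is Pearl's *front-door (FD) adjustment* [10]. For a suitable set $\mathbf Z$ of mediators,

$$P(y\mid do(x))=\mathrm{FD}(\mathbf Z):=\sum_{\mathbf z}P(\mathbf z\mid x)\sum_{x'}P(y\mid x',\mathbf z)P(x').\tag{1}$$

The choice of $\mathbf Z$ is by now well understood. Motivated by the cost, feasibility and privacy of measurements, Jeong, Tian and Bareinboim [7] gave algorithms that find and list FD sets. Wienöbst et al. [18] reduced the search to linear time. Wu and Robeva [19] weakened Pearl's criterion, and Freni et al. [4] characterized exactly when (1) holds. Van der Zander et al. [17] showed that a smallest valid set can be found by one minimum cut.

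Even a smallest set may be too large to measure. Consider the diagram used in [7] to exhibit $3^n$ FD sets:

$$\mathcal P_n:\qquad X\leftrightarrow Y,\qquad X\to A_i\to B_i\to Y\quad(i=1,\dots,n).$$

Every FD set has at least $n$ elements. Suppose that an assay reads only $k<n$ markers per specimen, or that a respondent answers only $k$ questions, as in a split questionnaire [11]. None of the listed sets is then usable. We may still measure different variables on different units. Does that help? For back-door (BD) adjustment, it need not.

**Example 1.** Let $X\to Y$ and $X\leftarrow Z_i\to Y$ for $i=1,\dots,n$. All variables take values $\pm1$, and the $Z_i$ are independent and uniform. In one model, $Y=\prod_iZ_i$, and $X$ equals this product with probability $3/4$. In another, $X$ is uniform and independent of the $Z_i$, and $Y$ copies $X$ with probability $3/4$. The models agree on every margin that omits some $Z_i$. Yet $P(Y=1\mid do(X=1))$ is $1/2$ in the first and $3/4$ in the second.

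FD adjustment behaves differently. In $\mathcal P_n$, for $k<n$, consider the following combination of FD formulas, each applied to an *invalid* set:

$$\tau_k=\sum_{j=0}^k(-1)^{k-j}\binom{n-j-1}{k-j}\sum_{\mathbf T\subseteq\{A_1,\dots,A_n\},\ |\mathbf T|=j}\mathrm{FD}(\mathbf T).\tag{2}$$

Suppose $X$ is binary and $\sum_i\|P(A_i\mid X=1)-P(A_i\mid X=0)\|_1\le1$. Our results show that $\tau_4$ is within $0.005$ of the effect, for every $n$ and every outcome mechanism. No linearity or additivity is assumed.

The closest earlier work concerns exact identification from several margins, for which sound algorithms are available [8, 16]. Margins have also been combined to bound counterfactuals [5] and to estimate mediation effects semiparametrically [3]. Approximation from low-order margins is a classical subject in complexity theory [2, 9]. We know of no earlier result on how accurately such margins determine an FD effect. Our contributions are as follows.

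1. For every diagram with an FD set and every budget $k$, we construct an estimand that uses only $k$ mediators at a time. We prove that its error has the optimal order $r$, and we characterize $r$ graphically. As a consequence, a collection of studies identifies the effect only if one of them contains an FD set.
2. We give a polynomial-time algorithm that finds an FD set made of *pieces* of size at most $w$, the width of the diagram. Under overlap, each additional piece measured per unit halves the error bound. With a budget below $w$, a constant ambiguity remains.

## 2 Preliminaries

**Notation.** Capital letters denote variables, small letters their values, and bold letters sets. We replace each bidirected edge of the diagram $\mathcal G$ by a latent common parent, so $\mathcal G$ is a DAG. The set $An(X)$ consists of $X$ and its ancestors. The graphs $\mathcal G_{\overline X}$ and $\mathcal G_{\underline X}$ lack the edges into and out of $X$, respectively. A BD path from $X$ starts with an edge into $X$, and it is *open* if it has no collider. The *family* of a vertex consists of the vertex and its parents. *Moralizing* a DAG turns every family into an undirected clique.

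**Models.** A model gives each vertex a finite domain and a mechanism $p(v\mid\mathbf{pa}_V)$. Interventional distributions are given by the truncated product of the mechanisms.

**Front-door sets.** We use the generalized criterion of [19], in the form given in [4, 17].

**Definition 1** (FD set). A set $\mathbf Z$ is an *FD set* if $X$ and $\mathbf Z$ are $d$-separated in $\mathcal G_{\underline X}$, and $\mathbf Z$ $d$-separates $X$ from $Y$ in $\mathcal G_{\overline X}$.

Every set satisfying Pearl's criterion is an FD set, and every FD set satisfies (1) under positivity [4, 17].

We assume that $X$ is an ancestor of $Y$ and that there is an open BD path from $X$ to $Y$. Otherwise the effect is $P(y)$ or $P(y\mid x)$.

The *candidate mediators* form a set $\mathbf R$ of observed variables other than $X$ and $Y$. We assume that no open BD path leads from $X$ to a member of $\mathbf R$, and that $\mathbf R$ contains an FD set. The largest choice of $\mathbf R$ is computed by Step 1 of FindFDSet [7], and it contains every observed FD set. All models are required to give positive probability to every value of $(X,\mathbf R)$.

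**Studies under a budget.** A *study* of $\mathbf S\subseteq\mathbf R$ reveals $P(X,\mathbf S,Y)$. With *budget* $k$, all studies with $|\mathbf S|\le k$ are available. The *gap* of a class of models is the supremum of

$$|P^+(y\mid do(x))-P^-(y\mid do(x))|$$

over $x$, $y$ and all pairs of models in the class that agree on the available studies. Any estimand based on these studies has worst-case error at least half the gap.

We consider two classes of models. For a child $C$ of $X$, let

$$\lambda_C=\max_{x,x',\mathbf u}\sum_c|p(c\mid x,\mathbf u)-p(c\mid x',\mathbf u)|,$$

where $\mathbf u$ ranges over the values of the other parents of $C$. The *influence* of a model is $\sum_C\lambda_C$. Its *overlap constant* is

$$\max_{x,x'}\sum_{\mathbf z}\frac{P(\mathbf R=\mathbf z\mid x)^2}{P(\mathbf R=\mathbf z\mid x')}.$$

We write $\mathrm{gap}^{\rm inf}_k(\lambda)$ for the gap of the models with influence at most $\lambda$. We write $\mathrm{gap}^{\rm ov}_k(M)$ for the gap of the models with overlap constant at most $M$. Neither class restricts the confounding or the mechanism of $Y$.

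## 3 Approximating the Effect under a Budget

Fix target values $x$ and $y$. The procedure PoolFD evaluates the effect of treating only some children of $X$, whenever the budget allows it, and then combines the results. Its terms are defined in the three steps below. All proofs are in the Appendix.

> **Algorithm 1.** PoolFD$(\mathcal G,X,Y,\mathbf R,k)$
>
> **Step 1.** Build the cut graph and list the closed sets $\mathbf F$ with $\kappa(\mathbf F)\le k$.
>
> **Step 2.** For each listed $\mathbf F$, find an optimal region and compute $\mu_{\mathbf F}$ by (4).
>
> **Step 3.** In order of increasing size, set $\Gamma_{\mathbf F}\leftarrow\mu_{\mathbf F}-\sum_{\mathbf F'\subsetneq\mathbf F,\ \mathbf F'\text{ closed}}\Gamma_{\mathbf F'}$. Return $\tau_k=\sum_{\mathbf F}\Gamma_{\mathbf F}$.

### Step 1 of PoolFD

**Definition 2** (Cut graph). Restrict $\mathcal G$ to $An(Y)$, and let $\mathbf C$ be the set of children of $X$ there. Replace each edge $X\to C$ by $J_C\to C$, where $J_C$ is a new vertex called a *source*. Call the result $\mathcal G^*$. The *cut graph* $\mathcal H$ is obtained by moralizing the subgraph of $\mathcal G^*$ on $Y$ and its ancestors in $\mathcal G^*$.

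A set $\mathbf S\subseteq\mathbf R$ *cuts* $\mathbf T\subseteq\mathbf C$ if it meets every path of $\mathcal H$ from $\{J_C:C\in\mathbf T\}$ to $Y$. Let $\kappa(\mathbf T)$ be the least size of such a set.

Merging the sources gives the moral graph used in [17]. By [17, Lemmas 5 and 6], a set $\mathbf S\subseteq\mathbf R$ contains an FD set if and only if it cuts $\mathbf C$. In that case its vertices in $\mathcal H$ form an FD set. Thus $\kappa(\mathbf C)$ is the least size of an FD set in $\mathbf R$. Our results depend on the other values of $\kappa$.

**Definition 3** (Order and width). The *order* at budget $k$ and the *width* are

$$r=\min\{|\mathbf T|:\mathbf T\subseteq\mathbf C,\ \kappa(\mathbf T)>k\},\qquad w=\max_{C\in\mathbf C}\kappa(\{C\}).$$

We set $r=\infty$ if $\kappa(\mathbf C)\le k$.

Taking unions of cuts shows that $r\ge\lfloor k/w\rfloor+1$. Also, $r=1$ exactly when $k<w$.

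For a vertex set $\mathbf K$ of $\mathcal H$, its *boundary* $\partial\mathbf K$ consists of the vertices outside $\mathbf K$ that have a neighbor in $\mathbf K$. Write $N[\mathbf K]=\mathbf K\cup\partial\mathbf K$. We call $\mathbf K$ a *region* if $Y\notin\mathbf K$ and $\partial\mathbf K\subseteq\mathbf R$.

The vertices reachable from the sources of $\mathbf T$ without meeting a given cut of $\mathbf T$ form a region. Hence $\kappa(\mathbf T)$ is the least boundary size of a region containing these sources. A region attaining this minimum is *optimal* for $\mathbf T$, and one maximum flow computation finds such a region.

Let $cl(\mathbf T)=\{C\in\mathbf C:\kappa(\mathbf T\cup\{C\})=\kappa(\mathbf T)\}$. A set $\mathbf F$ is *closed* if $cl(\mathbf F)=\mathbf F$.

**Lemma 1** (Closed sets). *Let $\mathbf T\subseteq\mathbf C$, and let $\mathbf F$ be closed.*

1. *The set $cl(\mathbf T)$ is closed, and $\kappa(cl(\mathbf T))=\kappa(\mathbf T)$.*
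2. *$\mathbf T\subseteq\mathbf F$ if and only if $cl(\mathbf T)\subseteq\mathbf F$.*
3. *An optimal region for $\mathbf F$ contains no source $J_C$ with $C\notin\mathbf F$.*
4. *$\mathbf F$ is the closure of a set of at most $\kappa(\mathbf F)$ children.*

By part 4, Step 1 lists at most $(|\mathbf C|+1)^k$ sets and takes polynomial time for fixed $k$.

### Step 2 of PoolFD

For $\mathbf T\subseteq\mathbf C$, let $P_{\mathbf T}$ be the distribution in which the children in $\mathbf T$ receive the value $x$, while the other children receive the natural value of $X$. This is an edge intervention [13]. Put $\mu_{\mathbf T}=P_{\mathbf T}(y)$. Then $\mu_\emptyset=P(y)$ and $\mu_{\mathbf C}=P(y\mid do(x))$.

Fix a topological order of $\mathcal G$ in which $An(X)$ comes first. For a region $\mathbf K$, list its boundary as $S_1,\dots,S_t$ in this order, and define

$$Q_{\mathbf K}(\mathbf s\mid x)=\prod_{j:\ \text{the family of }S_j\text{ in }\mathcal G^*\text{ meets }\mathbf K}P(s_j\mid x,s_1,\dots,s_{j-1}).$$

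This is an instance of the factors of Tian and Pearl [15], and the study of $\partial\mathbf K$ determines it. Two regions *touch* if they intersect or are joined by an edge.

**Lemma 2** (Reweighting). *Let $\mathbf K_1,\dots,\mathbf K_m$ be regions, no two of which touch. Let $\mathbf T$ be the set of children whose sources they contain. Put $\mathbf S_i=\partial\mathbf K_i$ and $\mathbf S=\bigcup_i\mathbf S_i$. Then*

$$P_{\mathbf T}(x',\mathbf s,y)=P(x',\mathbf s,y)\prod_{i=1}^m\frac{Q_{\mathbf K_i}(\mathbf s_i\mid x)}{Q_{\mathbf K_i}(\mathbf s_i\mid x')}.\tag{3}$$

*If $\mathbf T=\mathbf C$, the product equals $P(\mathbf s\mid x)/P(\mathbf s\mid x')$.*

Let $\mathbf F$ be closed, with optimal region $\mathbf K$ and $\mathbf S=\partial\mathbf K$. Lemmas 1 and 2 give

$$\mu_{\mathbf F}=\sum_{x',\mathbf s}P(x',\mathbf s,y)\frac{Q_{\mathbf K}(\mathbf s\mid x)}{Q_{\mathbf K}(\mathbf s\mid x')}.\tag{4}$$

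This uses one study of $\kappa(\mathbf F)$ mediators.

### Step 3 of PoolFD

The effect is the sum, over all $\mathbf T\subseteq\mathbf C$, of the interaction terms

$$\gamma_{\mathbf T}=\sum_{\mathbf T'\subseteq\mathbf T}(-1)^{|\mathbf T\setminus\mathbf T'|}\mu_{\mathbf T'}.$$

Step 2 does not supply these terms individually, because it handles only closed sets. It does supply the sum that we need.

**Lemma 3** (Correctness of PoolFD). *PoolFD returns $\tau_k=\sum_{\mathbf T:\,\kappa(\mathbf T)\le k}\gamma_{\mathbf T}$. In every model with influence at most $\lambda$,*

$$|\tau_k-P(y\mid do(x))|\le\frac12\sum_{j\ge r}\frac{\lambda^j}{j!}.$$

**Example 2.** In $\mathcal P_n$ we have $\kappa(\mathbf T)=|\mathbf T|$. Hence $w=1$, and $r=k+1$ for $k<n$. Every $\mathbf T$ is closed, and $\mu_{\mathbf T}=\mathrm{FD}(\mathbf T)$. Collecting coefficients gives (2). For $\lambda=1$ and $k=4$, the bound in Lemma 3 is less than $0.005$.

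**Example 3.** It can pay to draw on several FD sets at once. Take $X\leftrightarrow Y$ together with the edges

$$X\to C_1,C_2,C_3,C_4,\qquad C_1\to A_1,A_2,\qquad C_2\to A_3,A_4,\qquad C_3,C_4\to Y,$$

and $A_i\to B_j\to Y$ for all $i\le4$ and $j\le3$. Let $\mathbf R$ contain all mediators except $C_1$ and $C_2$, and let $k=4$. The minimal FD sets are $\{A_1,\dots,A_4,C_3,C_4\}$ and $\{B_1,B_2,B_3,C_3,C_4\}$. Restricting $\mathbf R$ to either one gives $r=3$. With all of $\mathbf R$, any three children can be cut by four variables, so $r=4$.

### Optimality of PoolFD

PoolFD uses only some of the available studies, and it uses them in a particular way. The next lemma shows that no method achieves a higher order, in any diagram.

**Lemma 4** (Indistinguishable models). *Let $\emptyset\ne\mathbf T\subseteq\mathbf C$, and let $\mathcal S$ be a family of subsets of $\mathbf R$, none of which cuts $\mathbf T$. For all $0<\beta\le1$ and $\delta>0$, there are two models with binary $X$ and $Y$ such that:*

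1. *they agree on $P(X,\mathbf R)$ and on the study of every $\mathbf S\in\mathcal S$;*
2. *both have influence at most $\beta|\mathbf T|$ and, if $\beta<1$, overlap constant at most $(1-\beta^2)^{-|\mathbf T|}$;*
3. *their values of $P(Y=1\mid do(X=1))$ differ by at least $\beta^{|\mathbf T|}-\delta$.*

In the construction, each child in $\mathbf T$ holds a secret sign whose bias depends on $X$. The secrets are split into shares, with one share reserved for each study, as in the scheme of Ito et al. [6]. Each share travels to $Y$ under one-time pads that hide it from its study, an idea from secure transmission in directed networks [12].

We can now state the main result of this section.

**Theorem 1** (The gap under bounded influence). *If $r=\infty$, then $\tau_k=P(y\mid do(x))$ in every model. Otherwise, for $0<\lambda\le r$,*

$$\left(\frac\lambda r\right)^r\le\mathrm{gap}^{\rm inf}_k(\lambda)\le\left(\frac{e\lambda}r\right)^r.$$

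The diagram and the budget enter these bounds only through $r$.

**Corollary 1** (Exact identification). *The studies of a nonempty family $\mathcal S$ of subsets of $\mathbf R$ identify $P(y\mid do(x))$ if and only if some member of $\mathcal S$ contains an FD set.*

## 4 Splitting a Front-door Set into Pieces

The influence may be large even when the treatment groups overlap well.

**Example 4.** In $\mathcal P_n$ with $n\ge2$, let $X$ and the $A_i$ be binary. Let $P(A_i=1\mid X=0)=1/2$ and $P(A_i=1\mid X=1)=(1+n^{-1/2})/2$. The influence is $\sqrt n$, whereas the overlap constant is $(1-1/n)^{-n}\le4$.

To handle such models, we factor the FD weight into terms that each involve at most $w$ mediators. Lemma 2 provides such a factorization for regions that do not touch. FindPieces produces these regions by an uncrossing argument of the kind used for multiway cuts [14].

> **Algorithm 2.** FindPieces$(\mathcal G,X,Y,\mathbf R)$
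>
> 1. For each $C\in\mathbf C$, put an optimal region for $\{C\}$ on a list. Let $w$ be the largest boundary size.
> 2. While two entries $\mathbf K,\mathbf K'$ of the list touch: if $|\partial(\mathbf K\setminus N[\mathbf K'])|\le w$, replace $\mathbf K$ by $\mathbf K\setminus N[\mathbf K']$; otherwise, replace $\mathbf K'$ by $\mathbf K'\setminus N[\mathbf K]$.
> 3. Return the nonempty regions $\mathbf K_1,\dots,\mathbf K_m$ and the *pieces* $\mathbf S_i=\partial\mathbf K_i$.

**Lemma 5** (Correctness of FindPieces). *FindPieces runs in polynomial time. No two of the returned regions touch, every source lies in one of them, and every piece has at most $w$ elements.*

The union of the pieces cuts $\mathbf C$ and is therefore an FD set. It need not be a smallest one.

**Example 5.** In Example 3 the pieces are $\{A_1,A_2\}$, $\{A_3,A_4\}$, $\{C_3\}$ and $\{C_4\}$, so $w=2$. Restricting $\mathbf R$ to the smallest FD set raises the width to 3.

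Define the random variable

$$\ell=\sum_{i=1}^m\log\frac{Q_{\mathbf K_i}(\mathbf S_i\mid x)}{Q_{\mathbf K_i}(\mathbf S_i\mid X)}.$$

By Lemma 2, $P(y\mid do(x))=\mathbb E[1\{Y=y\}e^\ell]$. A polynomial of degree $d$ in $\ell$ expands into terms that each involve at most $d$ pieces. We therefore replace the exponential by a polynomial.

Overlap controls $\mathbb E|e^{\theta\ell}|$ on the strip $-1\le\operatorname{Re}\theta\le2$. As in Barvinok's interpolation method [1], we map a disk into this domain before truncating the series. Define polynomials $g_j$, with $\deg g_j\le j$, by

$$e^{t\varphi(z)}=\sum_{j\ge0}g_j(t)z^j,\qquad\varphi(z)=\frac6\pi\sum_{j\ge1}\frac{\sin(j\pi/3)}{j}z^j.$$

Our estimand is

$$\sigma_k=\frac12+\sum_{j=0}^{\lfloor k/w\rfloor}2^{-j}\,\mathbb E\Big[\big(1\{Y=y\}-\tfrac12\big)g_j(\ell)\Big].$$

It is computable with budget $k$ and requires no knowledge of the overlap constant.

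**Theorem 2** (The gap under overlap). *Let $M>1$. In every model with overlap constant at most $M$,*

$$|\sigma_k-P(y\mid do(x))|\le\frac M2\,2^{-\lfloor k/w\rfloor}.$$

*If $r<\infty$, then*

$$\big(1-M^{-1/r}\big)^{r/2}\le\mathrm{gap}^{\rm ov}_k(M)\le M\,2^{-\lfloor k/w\rfloor}.$$

*Consequently, for $0<\varepsilon<\sqrt{1-1/M}$, the least budget $k^*$ with $\mathrm{gap}^{\rm ov}_{k^*}(M)\le\varepsilon$ satisfies*

$$w\le k^*\le w\lceil\log_2(M/\varepsilon)\rceil.$$

Thus a class of diagrams admits a bounded budget at every fixed accuracy and overlap if and only if its width is bounded. The logarithmic factor cannot be improved in general.

**Proposition 1.** *For all $w\ge2$ and $n\ge1$, there is a diagram of width $w$ in which $\mathrm{gap}^{\rm ov}_k(2)\ge(3/8)^{1+2k/w}$ for $1\le k\le n(w-1)$.*

## 5 Discussion and Conclusions

These results have several limitations. They concern population distributions, so the sample sizes needed to estimate $\tau_k$ and $\sigma_k$ remain to be determined, and may grow with the number of mediators. The lower bounds allow mediators with large finite domains, and fixing the domains may reduce the gap in some diagrams. We have also excluded variables joined to $X$ by an open BD path, which conditional FD adjustment can use. That setting and the case of several treatments are natural next steps.

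We asked whether an FD set must be measured on the same units. For exact identification it must, and the required budget is the size of a smallest FD set. For approximation under overlap, the required budget is governed by the cost of cutting a single child of $X$ from $Y$. A scientist who cannot afford any of the listed FD sets may therefore still be able to determine the effect to high accuracy.

## A Appendix

We use one observation repeatedly.

$(\ast)$ *In $\mathcal G^*$, no directed path, even of length zero, leads from $An(X)$ to $\mathbf R$.*

Indeed, $X$ has no children in $\mathcal G^*$, so such a path would start at a proper ancestor of $X$. Combining it with a directed path from that ancestor to $X$, at their last common vertex, would give an open BD path from $X$ to $\mathbf R$.

### Proof of Lemma 1

Unions and intersections of regions are regions, since their boundaries lie in the union of the original boundaries. The coverage function $|N[\mathbf K]|$ is submodular, and hence so is $|\partial\mathbf K|=|N[\mathbf K]|-|\mathbf K|$. Applying this to optimal regions shows that $\kappa$ is submodular. It is also nondecreasing. Therefore $\mathbf T\subseteq\mathbf T'$ implies $cl(\mathbf T)\subseteq cl(\mathbf T')$, which gives part 2.

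Adding the elements of $cl(\mathbf T)$ to $\mathbf T$ one at a time now shows that $\kappa(cl(\mathbf T))=\kappa(\mathbf T)$. If $C\in cl(cl(\mathbf T))$, then

$$\kappa(\mathbf T\cup\{C\})\le\kappa(cl(\mathbf T)\cup\{C\})=\kappa(\mathbf T),$$

so $C\in cl(\mathbf T)$. This proves part 1.

If an optimal region for $\mathbf F$ contains $J_C$, then $C\in cl(\mathbf F)=\mathbf F$. This proves part 3.

For part 4, start with $\mathbf T=\emptyset$, and keep adding an element of $\mathbf F$ that increases $\kappa$ while one exists. The process stops after at most $\kappa(\mathbf F)$ additions, with $\mathbf F\subseteq cl(\mathbf T)$. Part 2 gives equality. ∎

### Proof of Lemma 2

Families are taken in $\mathcal G^*$. For a region $\mathbf K$, let $\mathbf D(\mathbf K)$ be the set of non-source vertices whose family meets $\mathbf K$. It contains every non-source vertex of $\mathbf K$.

*The mechanisms of a region.* By $(\ast)$, a vertex of $An(X)$ that lies in $\mathcal H$ has a path to $Y$ avoiding $\mathbf R$. It therefore lies outside $\mathbf K$. The families of vertices in $An(X)$ are contained in $An(X)$, so $\mathbf D(\mathbf K)\cap An(X)=\emptyset$.

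Every $V\in\mathbf D(\mathbf K)$ thus lies in $\mathcal H$. Its family is a clique meeting $\mathbf K$, and so is contained in $N[\mathbf K]$. Sources cannot lie in $\partial\mathbf K$. Hence a child $C$ belongs to $\mathbf D(\mathbf K)$ exactly when $J_C\in\mathbf K$.

Set the sources in $\mathbf K$ to an arbitrary value $x$ of $X$, and sum over the other vertices of $\mathbf K$ to define

$$q_{\mathbf K}(\mathbf s\mid x)=\sum\ \prod_{V\in\mathbf D(\mathbf K)}p(v\mid\mathbf{pa}_V).$$

This depends only on $x$ and the value $\mathbf s$ of $\partial\mathbf K$.

*We show that $q_{\mathbf K}=Q_{\mathbf K}$.* Let $\mathbf V_0=An(X)$. For $j\ge1$, let $\mathbf V_j$ consist of the non-source vertices of $\mathcal G^*$ up to and including $S_j$ in the fixed order. The probability $P(x,s_1,\dots,s_j)$ is the product of the mechanisms of $\mathbf V_j$, summed over all variables other than $X,S_1,\dots,S_j$.

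A summed variable in $\mathbf K$ occurs only in mechanisms of $\mathbf D(\mathbf K)$. A summed variable outside $\mathbf K$ lies outside $N[\mathbf K]$ and occurs only in the other mechanisms. The sum therefore factors as $q_jh_j$, where $q_j$ collects the mechanisms of $\mathbf V_j\cap\mathbf D(\mathbf K)$ and $h_j$ collects the rest. Both factors are positive, and $q_0=1$.

Suppose $S_j\in\mathbf D(\mathbf K)$. Every mechanism present in $h_j$ but not in $h_{j-1}$ then belongs to a summed variable. Summing these variables in reverse order gives $h_j=h_{j-1}$. Consequently,

$$P(s_j\mid x,s_1,\dots,s_{j-1})=q_j/q_{j-1}.$$

If $S_j\notin\mathbf D(\mathbf K)$, the same reasoning gives $q_j=q_{j-1}$. The product defining $Q_{\mathbf K}$ thus telescopes to $q_t$. The members of $\mathbf D(\mathbf K)$ outside $\mathbf V_t$ lie in $\mathbf K$ and sum out as well, so $q_t=q_{\mathbf K}$.

*Several regions.* Since no two regions touch, the sets $\mathbf D(\mathbf K_i)$ are disjoint, and no $\mathbf K_i$ meets $\mathbf S\cup\{X,Y\}$. Summing out each region separately gives

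$$P(x',\mathbf s,y)=h(x',\mathbf s,y)\prod_iq_{\mathbf K_i}(\mathbf s_i\mid x'),\qquad P_{\mathbf T}(x',\mathbf s,y)=h(x',\mathbf s,y)\prod_iq_{\mathbf K_i}(\mathbf s_i\mid x).$$

The factor $h$ is the same in both, since it contains no mechanism of a child in $\mathbf T$. This proves (3).

Finally, let $f(\mathbf s\mid x)$ be the distribution of $\mathbf S$ in $\mathcal G^*$ when all sources equal $x$. By $(\ast)$, the set $\mathbf S$ and its ancestors in $\mathcal G^*$ are disjoint from $An(X)$. Hence $P(x,\mathbf s)=P(x)f(\mathbf s\mid x)$ and $P_{\mathbf C}(x',\mathbf s)=P(x')f(\mathbf s\mid x)$. It follows that $P_{\mathbf C}(x',\mathbf s)=P(x')P(\mathbf s\mid x)$. Summing (3) over $y$ gives the last assertion. ∎

### Proof of Lemma 3

Möbius inversion gives $\mu_{\mathbf F}=\sum_{\mathbf T\subseteq\mathbf F}\gamma_{\mathbf T}$. For closed $\mathbf F$, Lemma 1 lets us group the terms by their closures:

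$$\mu_{\mathbf F}=\sum_{\mathbf F'\subseteq\mathbf F,\ \mathbf F'\text{ closed}}\ \ \sum_{\mathbf T:\,cl(\mathbf T)=\mathbf F'}\gamma_{\mathbf T}.$$

By induction on $|\mathbf F|$, Step 3 computes $\Gamma_{\mathbf F}=\sum_{\mathbf T:\,cl(\mathbf T)=\mathbf F}\gamma_{\mathbf T}$. Closure preserves $\kappa$, so $\tau_k$ has the stated form.

For nonempty $\mathbf T$, consider the signed measure $\sum_{\mathbf T'\subseteq\mathbf T}(-1)^{|\mathbf T\setminus\mathbf T'|}P_{\mathbf T'}$. At a configuration with $X=x'$, it equals

$$\prod_{C\in\mathbf T}\big[p(c\mid x,\mathbf u_C)-p(c\mid x',\mathbf u_C)\big]\prod_{V\notin\mathbf T}p(v\mid\mathbf{pa}_V).$$

Summing absolute values in reverse topological order of $\mathcal G$ bounds its $\ell_1$ norm by $\prod_{C\in\mathbf T}\lambda_C$. Its total mass is zero, and it gives mass $\gamma_{\mathbf T}$ to the event $Y=y$. Hence $|\gamma_{\mathbf T}|\le\frac12\prod_{C\in\mathbf T}\lambda_C$.

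Every term omitted from $\tau_k$ has $|\mathbf T|\ge r$. The bound now follows from $\sum_{|\mathbf T|=j}\prod_{C\in\mathbf T}\lambda_C\le\lambda^j/j!$. ∎

### Proof of Lemma 4

Fix $\eta\in(0,1)$. A *noise* is a fresh, independent $\pm1$ variable with mean $\eta$. The variables $X$ and $Y$ take values in $\{0,1\}$. The value of every other vertex is the tuple of the coordinates assigned to it below. A vertex assigned no coordinate is an independent fair coin.

*Channels.* For each $\mathbf S\in\mathcal S$, choose $C\in\mathbf T$ such that some path of $\mathcal H$ from $J_C$ to $Y$ avoids $\mathbf S$, and take a shortest such path. In addition, for each $C\in\mathbf T$, take a shortest path from $J_C$ to $Y$. We call these paths *channels* and treat them as distinct even when they coincide. Different channels use different coordinates.

Consider a channel $J_C=H_0,H_1,\dots,H_m=Y$. We have $m\ge2$, because $\mathbf R$ cuts $\mathbf C$. No interior vertex is a source, because the neighbors of a source form a clique and the path is shortest. The vertex $H_{m-1}$ is a parent of $Y$, because $Y$ has no children in $\mathcal G^*$.

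For $1\le j\le m-1$, choose a vertex $W_j$ of $\mathcal H$ whose family contains $H_{j-1}$ and $H_j$. Necessarily $W_1=C$. Also $W_j\ne Y$, since otherwise $H_{j-1}$ would be adjacent to $Y$ and the path could be shortened.

*Shares.* Each channel has a *share* $\xi_0\in\{\pm1\}$. It is drawn privately by the mechanism of $C$ and is not stored as a coordinate. If $a$ channels start at $J_C$, then $C$ draws their shares with probability mass function

$$2^{-a}\big(1+\beta x\,\xi_0^{(1)}\cdots\xi_0^{(a)}\big),\tag{5}$$

where $x$ is the value of $X$. Different children draw independently given $x$. For $x=0$, all shares are independent and uniform. For $x=1$, the product of all shares of all children has mean $\beta^{|\mathbf T|}$.

*Transmission.* For each channel and each $1\le j\le m-1$:

- $H_j$ stores a fresh uniform sign $\xi_j$, called a *key*.
- $W_j$ stores $\xi_{j-1}\xi_j$ times a noise. It can do so because each of the two signs is drawn by $W_j$ itself or stored by one of its parents.
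- This last coordinate is relayed along a directed path of $\mathcal G^*$ from $W_j$ to $Y$. Each interior vertex stores the preceding coordinate times a noise, and $Y$ reads the final one.

The vertex $Y$ also reads the key $\xi_{m-1}$ of each channel. Let $\Pi$ be the product of all signs read by $Y$. Every key occurs twice in this product. Hence $\Pi$ is the product of all shares and all $\nu$ noises, where $\nu$ does not depend on $\eta$.

*Treatment and outcome.* Take an open BD path $X\leftarrow\cdots\leftarrow L\to\cdots\to Y$. Here $L\ne Y$, since $X$ is an ancestor of $Y$. The path avoids $\mathbf R$ by $(\ast)$. Let $L$ draw a bit $U$ with $P(U=0)=\eta$. Copy $U$ without noise along both branches, and set $X=U$. The two models differ only in the mechanism of $Y$:

$$p^\pm(Y=1\mid\mathbf{pa}_Y)=\tfrac12\big(1\pm\eta\,(1-U)\,\Pi\big).$$

Every coordinate of a variable in $\mathbf R$ is either freshly uniform or multiplied by a fresh noise. Thus every value of $(X,\mathbf R)$ has positive probability.

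*Part 1.* No mechanism reads $Y$, so the models agree on $P(X,\mathbf R)$. Fix $\mathbf S\in\mathcal S$. Given $X=1$, the outcome is a fair coin independent of $\mathbf S$ in both models.

Given $X=0$, all shares and keys are independent and uniform, and they are independent of the noises. Negate $\xi_0,\xi_1,\dots,\xi_{m-1}$ in the channel chosen for $\mathbf S$. This operation preserves the conditional distribution and all products $\xi_{j-1}\xi_j$. The only stored coordinates that change are the keys at $H_1,\dots,H_{m-1}$, and these vertices lie outside $\mathbf S$.

The value of $\mathbf S$ is therefore unchanged, while $\Pi$ changes sign. Hence $\mathbb E[\Pi\mid X=0,\mathbf S]=0$. It follows that $P^\pm(Y=1\mid X,\mathbf S)=1/2$ in both models.

*Part 2.* The $\ell_1$ distance between the laws (5) for $x=0$ and $x=1$ is $\beta$. A mechanism depends on $x$ only through its shares. Hence $\lambda_C\le\beta$ for $C\in\mathbf T$, and $\lambda_C=0$ for the other children.

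For the two laws (5), the sums $\sum P_1^2/P_0$ and $\sum P_0^2/P_1$ equal $1+\beta^2$ and $(1-\beta^2)^{-1}$. Both are at most $(1-\beta^2)^{-1}$, and they multiply over the children in $\mathbf T$. Given $X=x$, the value of $\mathbf R$ is a function of the shares and of independent randomness whose law does not depend on $x$. The data-processing inequality for the $\chi^2$ divergence gives the overlap bound.

*Part 3.* Under $do(X=1)$, the bit $U$ is independent of $\Pi$, and $\mathbb E\Pi=\beta^{|\mathbf T|}\eta^\nu$. The two effects differ by $\beta^{|\mathbf T|}\eta^{\nu+2}$. Take $\eta$ sufficiently close to 1. ∎

### Proofs of Theorem 1 and Corollary 1

If $r=\infty$, no term is omitted in Lemma 3, so $\tau_k=\mu_{\mathbf C}$.

Suppose $r<\infty$. Two models that agree on all available studies have the same $\tau_k$. For $\lambda\le r$, Lemma 3 therefore gives

$$\mathrm{gap}^{\rm inf}_k(\lambda)\le\sum_{j\ge r}\frac{\lambda^j}{j!}\le\Big(\frac\lambda r\Big)^r\sum_{j\ge r}\frac{r^j}{j!}\le\Big(\frac{e\lambda}r\Big)^r.$$

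For the lower bound, choose $\mathbf T$ with $|\mathbf T|=r$ and $\kappa(\mathbf T)>k$. Apply Lemma 4 to all subsets of $\mathbf R$ of size at most $k$, with $\beta=\lambda/r$, and let $\delta\to0$.

For the corollary, a study containing an FD set identifies the effect by (1). If no member of $\mathcal S$ contains an FD set, then none cuts $\mathbf C$. Lemma 4 with $\mathbf T=\mathbf C$ then shows that the effect is not identified. ∎

### Proof of Lemma 5

Let $\mathbf K$ and $\mathbf K'$ be regions, and let $V\in\partial(\mathbf K\setminus N[\mathbf K'])$. Since $V$ has a neighbor outside $N[\mathbf K']$, we have $V\notin\mathbf K'$. If $V\notin\mathbf K$, then $V\in\partial\mathbf K$. If $V\in\mathbf K$, then $V\in N[\mathbf K']$, and so $V\in\partial\mathbf K'$. Thus

$$\partial(\mathbf K\setminus N[\mathbf K'])\subseteq(\partial\mathbf K\setminus\mathbf K')\cup(\partial\mathbf K'\cap\mathbf K).$$

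In particular, $\mathbf K\setminus N[\mathbf K']$ is a region. Counting the elements in this inclusion and in its symmetric version gives

$$|\partial(\mathbf K\setminus N[\mathbf K'])|+|\partial(\mathbf K'\setminus N[\mathbf K])|\le|\partial\mathbf K|+|\partial\mathbf K'|.$$

The right side is at most $2w$, so each replacement keeps all boundary sizes at most $w$.

A source removed from one region lies in the other, because boundaries contain no sources. Every source therefore remains covered. Each replacement strictly reduces the sum of the sizes of the regions, which is initially at most $|\mathbf C|$ times the number of vertices of $\mathcal H$. The loop thus ends after polynomially many steps, with no two regions touching. ∎

### Proof of Theorem 2

Let $\mathbf S$ be the union of the pieces. By Lemmas 2 and 5, $e^\ell=P(\mathbf S\mid x)/P(\mathbf S\mid X)$. Marginalizing from $\mathbf R$ to $\mathbf S$ cannot increase the $\chi^2$ divergence, so

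$$\mathbb Ee^{2\ell}=\sum_{x'}P(x')\sum_{\mathbf s}\frac{P(\mathbf s\mid x)^2}{P(\mathbf s\mid x')}\le M,\qquad\mathbb Ee^{-\ell}=\sum_{x'}P(x')\sum_{\mathbf s}\frac{P(\mathbf s\mid x')^2}{P(\mathbf s\mid x)}\le M.$$

By convexity, $\mathbb Ee^{a\ell}\le M$ for $-1\le a\le2$. The entire function

$$\Phi(\theta)=\mathbb E\big[(1\{Y=y\}-\tfrac12)e^{\theta\ell}\big]$$

therefore satisfies $|\Phi(\theta)|\le M/2$ whenever $-1\le\operatorname{Re}\theta\le2$. By Lemma 2, $\Phi(1)=P(y\mid do(x))-\frac12$.

Let $\omega=e^{i\pi/3}$. Summing the series for $\varphi$ gives, for $|z|<1$,

$$\varphi(z)=\frac3{\pi i}\log\psi(z),\qquad\psi(z)=\frac{1-\bar\omega z}{1-\omega z}.$$

The Möbius map $\psi$ sends $\omega$, $\bar\omega$ and $1$ to $0$, $\infty$ and $e^{2\pi i/3}$, and it sends $0$ to $1$. It therefore maps the open unit disk onto the half-plane with arguments in $(-\pi/3,2\pi/3)$. Hence $-1<\operatorname{Re}\varphi<2$ on the disk. Moreover, $\psi(1/2)=e^{i\pi/3}$, so $\varphi(1/2)=1$.

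It follows that $\Phi\circ\varphi$ is analytic on the disk and bounded there by $M/2$. Its Taylor coefficients are

$$a_j=\mathbb E\big[(1\{Y=y\}-\tfrac12)g_j(\ell)\big],$$

and Cauchy's estimate gives $|a_j|\le M/2$. Evaluating at $z=1/2$, with $d=\lfloor k/w\rfloor$, yields

$$|P(y\mid do(x))-\sigma_k|=\Big|\sum_{j>d}a_j2^{-j}\Big|\le\frac M2\,2^{-d}.$$

For $j\le d$, each term in the expansion of $g_j(\ell)$ involves at most $d$ pieces, and hence at most $k$ mediators. The study of those mediators determines both the required factors $Q_{\mathbf K_i}$ and the expectation. Models that agree on all available studies thus have the same $\sigma_k$. This gives the upper bound on the gap, whether or not $r$ is finite.

For the lower bound, apply Lemma 4 as in the proof of Theorem 1, with $\beta=(1-M^{-1/r})^{1/2}$.

Finally, if $k<w$, then $r=1$ and the gap is at least $\sqrt{1-1/M}>\varepsilon$. If $k=w\lceil\log_2(M/\varepsilon)\rceil$, the gap is at most $\varepsilon$. ∎

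### Proof of Proposition 1

Take the diagram with $X\leftrightarrow Y$, $O\to Y$, and

$$X\to C_i\leftarrow O,\qquad C_i\to B_{ij}\to Y\qquad(1\le i\le n,\ 1\le j\le w-1).$$

Let $\mathbf R$ consist of $O$ and all the $B_{ij}$. This set satisfies Pearl's criterion. A subset of $\mathbf R$ cuts a nonempty $\mathbf T$ exactly when it contains $O$ and every $B_{ij}$ with $C_i\in\mathbf T$. Thus $\kappa(\mathbf T)=1+(w-1)|\mathbf T|$, and the width is $w$. For $1\le k\le n(w-1)$,

$$r=\Big\lfloor\frac{k-1}{w-1}\Big\rfloor+1\le1+\frac{2k}w.$$

Use the construction of Lemma 4 for a set $\mathbf T$ of $r$ children and all studies of size at most $k$, with one change. Give $O$ an additional independent coordinate $\zeta\in\{0,1\}$ with $P(\zeta=1)=(3/4)^r$, and replace $\beta$ in (5) by $\zeta/2$.

Given $X=0$, the shares are still uniform and independent of $\zeta$. The proof that the two models agree on all available studies is therefore unchanged. Applying data processing to $\zeta$ and the shares bounds the overlap constant by

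$$1-(3/4)^r+(3/4)^r(4/3)^r\le2.$$

As $\eta\to1$, the difference between the two effects tends to $(3/4)^r2^{-r}=(3/8)^r$, which is at least $(3/8)^{1+2k/w}$. ∎
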